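# Beta diffusion trees grown in time: a short proof of exchangeability

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof that the *beta diffusion tree* of Heaukulani, Knowles and Ghahramani is exchangeable. The tree is defined by releasing objects one after another, and the existing proof computes the resulting joint density. We release the objects together instead. This produces the same tree as a Markov branching process on subsets of objects, whose rates are limits of coin-tossing probabilities and are therefore symmetric. The same limit shows that the nested feature allocation scheme converges to the beta diffusion tree. We also recover the finiteness and the expected number of the leaves. The proofs use only elementary properties of Poisson processes and the beta distribution.

## 1. Introduction

A *feature allocation* describes a collection of objects by a family of subsets that may overlap. The beta diffusion tree (Heaukulani, Knowles and Ghahramani, 2014a,b) is a random feature allocation whose subsets are the leaves of a tree. It is generated one object at a time, each object tending to imitate those before it. The order of the objects in a data set is usually arbitrary, so the basic theorem about the model is that it is *exchangeable*: the order has no effect on the distribution of the tree. We prove this theorem without computing that distribution.

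### 1.1 Objects, time, and coin tosses

The argument has two steps. First, a particle consults earlier objects only about what they did at its current position. All objects can therefore move at once, and the law of the tree is determined by the rate $q(A,S)$ at which a subset $S$ of the objects $A$ on a branch stops or replicates. Second,
$$
q(A,S)=\lim_{L\to\infty}L\,\mathbb E\big[p_L^{|S|}(1-p_L)^{|A\setminus S|}\big]
$$
for suitable beta variables $p_L$. This identity is checked factor by factor.

The right side depends only on the sizes of the sets, which proves exchangeability. The expectation is also a one-step probability of the *nested feature allocation scheme*, so the identity gives the second principal theorem of Heaukulani et al. (2014b) as well: the tree is the infinite limit of that scheme.

### 1.2 Related work

The only earlier proof of exchangeability for this model that we know is that of Heaukulani et al. (2014b, Theorem 1). It follows the method used for the Dirichlet diffusion tree (Neal, 2003) and the Pitman–Yor diffusion tree (Knowles and Ghahramani, 2011). The contributions of the particles to the density are regrouped by node and by branch. The node terms are evaluated with gamma functions, so that the index of the particle that created the node cancels, and the branch terms are evaluated with harmonic sums. None of these evaluations is needed below.

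Heaukulani et al. (2014b) prove the infinite limit separately, using the same beta predictive probabilities as we do. From that limit they deduce, in their Appendix B, a branching process for the sizes of the branches. Our contribution is to obtain a labeled branching process directly from the definition, and to draw both theorems from one identity for its rates.

The ingredients have precedents. Describing exchangeable processes by symmetric jump rates is standard for coalescents and fragmentations (Pitman, 1999; Bertoin, 2006), and Teh, Blundell and Elliott (2011) relate such rates to the Dirichlet diffusion tree. Without replication, the stopping times of our particles form the *harmonic* or *pilgrim process* of Dempsey and McCullagh (2014a,b), who start from symmetric rates and obtain the sequential rule as a ratio of densities. Passing to a limit of beta-distributed coins is how the Indian buffet process was constructed (Griffiths and Ghahramani, 2006; Ghahramani, Griffiths and Sollich, 2007); see also the continuum of urns of Roy (2015). We assume no result from these works.

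### 1.3 Outline of the article

Section 2 defines the model. Exchangeability is proved in Section 2.1 and the infinite limit in Section 2.2. Section 2.3 and Appendix A derive the density and the results on leaves, and Section 3 concludes. Theorems 1–4 correspond to the four theorems of Heaukulani et al. (2014b).

## 2. The beta diffusion tree

Fix positive, finite parameters $\lambda_s,\lambda_r,\theta_s,\theta_r$. The objects in $[N]=\{1,\dots,N\}$ each send a particle, in increasing order, along a root path indexed by time $t\in[0,1]$. A particle can *act* in two ways, indexed by $a\in\{s,r\}$:

1. **stop** ($a=s$): it goes no further.
2. **replicate** ($a=r$): it remains on its *original* path, and sends a copy along the *divergent* path that begins at that point.

Every particle, including every copy, obeys two rules. If $m\ge0$ earlier objects have reached its current position, then:

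- It performs action $a$ at a new point at rate $\lambda_a\theta_a/(\theta_a+m)$.
- At an existing point, where $k\ge1$ of those $m$ objects performed action $a$, it does the same with probability $k/(\theta_a+m)$.

The points where particles act are the internal *nodes*, and the ends of the paths still occupied at time 1 are the *leaves*. The occupied segments between nodes are the *branches*. The *tree structure* $\mathcal T_N$ records the nodes with their types and times, which branches are divergent, and the set of objects carried by each branch.

Given $\mathcal T_N$, the node locations $\mathbf x$ are generated by a fixed diffusion, such as Brownian motion in $\mathbb R^D$. It starts at the origin and runs along the branches, proceeding independently after each fork.

We realize the two rules by the usual device of thinning (Lewis and Shedler, 1979). On each path, give each object $n$ independent Poisson processes of *proposals* of types $s$ and $r$, with rates $\lambda_s$ and $\lambda_r$. Mark each proposal with independent uniform variables $U_1,\dots,U_N$ on $[0,1]$. When a particle of object $n$ reaches a proposal of its own, it *accepts* it if $U_n<\theta_a/(\theta_a+m)$. When it reaches a proposal accepted by an earlier object, it *joins* if $U_n<k/(\theta_a+m)$. It acts in these two cases and no others.

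Almost surely, only finitely many proposals are involved. Indeed, even if every replicate proposal started a path, the expected number of paths, counted by generation $g$, would be
$$
\sum_{g\ge0}\ \int_{0<t_1<\dots<t_g<1}(N\lambda_r)^g\,dt_1\cdots dt_g=e^{N\lambda_r}. \tag{1}
$$

No object consults a later one, so restricting $\mathcal T_{N+1}$ to $[N]$ gives $\mathcal T_N$. The tree $\mathcal T_{\mathbb N}$ on all the natural numbers is the consistent sequence $(\mathcal T_N)_{N\ge1}$.

### 2.1 The order of the objects is irrelevant

Consider three objects on one branch, and fix an action with parameters $\lambda,\theta$. The set $\{1,3\}$ acts when object 1 creates a point, object 2 declines, and object 3 joins. The set $\{2,3\}$ acts when object 2 creates a point and object 3 joins. The two rates are
$$
\lambda\cdot\frac{\theta}{\theta+1}\cdot\frac1{\theta+2}
\qquad\text{and}\qquad
\frac{\lambda\theta}{\theta+1}\cdot\frac1{\theta+2},
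$$
which are equal. The proof shows that such rates determine the tree and always agree in this way.

**Theorem 1 (Exchangeability).** *For every $N$ and every permutation $\sigma$ of $[N]$, relabeling the objects by $\sigma$ preserves the joint distribution of $(\mathcal T_N,\mathbf x)$.*

**Proof.**

**(i) Running the objects together.** Given the marked proposals, the decision of object $n$ at a proposal depends only on decisions at earlier times and on those of smaller objects at the same proposal. We therefore obtain the same tree if we visit the proposals in order of time and, at each one, let the objects present decide in increasing order.

Suppose a branch carries the set $A$, and let $\emptyset\ne S\subseteq A$. Put $i=\min S$, and let $m_n$ and $k_n$ be the numbers of elements smaller than $n$ in $A$ and in $S$, respectively. The set that acts at a proposal is $S$ exactly when the proposal belongs to $i$, object $i$ accepts it, the rest of $S$ joins, and nobody else joins. Such proposals of type $a$ arrive at rate
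$$
q_a(A,S)=\frac{\lambda_a\theta_a}{\theta_a+m_i}\ \prod_{n\in S\setminus\{i\}}\frac{k_n}{\theta_a+m_n}\ \prod_{n\in A\setminus S}\Big(1-\frac{k_n}{\theta_a+m_n}\Big). \tag{2}
$$
(The factors with $n<i$ equal 1.)

The proposal processes are memoryless and independent across paths. Hence $\mathcal T_N$ is the following Markov branching process, started from one branch carrying $[N]$ and cut at time 1. Independently of the other branches, a branch carrying $A$ ends

- at rate $q_s(A,S)$ in a stop node, followed by a branch carrying $A\setminus S$ if this set is nonempty;
- at rate $q_r(A,S)$ in a replicate node, followed by an original branch carrying $A$ and a divergent branch carrying $S$.

**(ii) Symmetry of the rates.** For $L>\lambda_a$, draw $p\sim\mathrm{beta}\big(\theta_a\lambda_a/L,\ \theta_a(1-\lambda_a/L)\big)$ and toss a coin with heads probability $p$ once for each element of $A$. The set of heads is $S$ with probability
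$$
P^L_a(A,S)=\mathbb E\big[p^{|S|}(1-p)^{|A\setminus S|}\big]. \tag{3}
$$
Observing $k$ heads in $m$ tosses adds $k$ and $m-k$ to the two beta parameters, so the next toss is heads with probability $(k+\theta_a\lambda_a/L)/(\theta_a+m)$. Tossing in increasing order gives
$$
P^L_a(A,S)=\prod_{n\in S}\frac{k_n+\theta_a\lambda_a/L}{\theta_a+m_n}\ \prod_{n\in A\setminus S}\Big(1-\frac{k_n+\theta_a\lambda_a/L}{\theta_a+m_n}\Big).
$$
Since $k_i=0$, the factor for $n=i$ is $1/L$ times the first factor of (2). Every other factor converges to its counterpart in (2). Thus
$$
q_a(A,S)=\lim_{L\to\infty}L\,P^L_a(A,S), \tag{4}
$$
and by (3) this depends only on $|A|$ and $|S|$.

Relabeling by $\sigma$ therefore preserves the initial state and the rates in (i), and so preserves the law of $\mathcal T_N$. The conditional law of $\mathbf x$ given $\mathcal T_N$ does not involve the labels, so the joint law is preserved too. ∎

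As $N$ is arbitrary, the law of $\mathcal T_{\mathbb N}$ is invariant under all finite permutations of $\mathbb N$.

### 2.2 The nested feature allocation scheme converges

Fix an integer $L>\max(\lambda_s,\lambda_r)$. The nested scheme starts with the set $\mathbb N$ at level 0. Each set at a level $\ell<L$ draws its own independent variables
$$
p^{(1)}\sim\mathrm{beta}\Big(\theta_s\big(1-\tfrac{\lambda_s}L\big),\ \theta_s\tfrac{\lambda_s}L\Big),
\qquad
p^{(2)}\sim\mathrm{beta}\Big(\theta_r\tfrac{\lambda_r}L,\ \theta_r\big(1-\tfrac{\lambda_r}L\big)\Big).
$$
It then produces two children at level $\ell+1$. Each of its elements enters the first (original) child with probability $p^{(1)}$ and the second (divergent) child with probability $p^{(2)}$, all independently.

Say that an element *stops* if it is left out of the first child, and *replicates* if it enters the second. The variables $1-p^{(1)}$ and $p^{(2)}$ have the laws used in (3). So in one step from a finite set $A$, the stopping and replicating subsets are independent, with laws $P_s^L(A,\cdot)$ and $P_r^L(A,\cdot)$.

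To define the tree structure $\mathcal T_{N,L}$, intersect all sets with $[N]$ and discard the empty ones. Call a step *idle* if nothing stops or replicates, and absorb idle steps into branches. Any other step into level $\ell$ is a node at time $\ell/L$, and the sets at level $L$ are leaves at time 1. Heaukulani et al. use the times $(\ell-1)/L$; the shift by $1/L$ does not affect the limit.

A finite tree structure consists of a discrete *shape*, including all labels, and a vector of node times. Tree structures converge if their shapes eventually agree and their times converge. We put $\mathcal T_{\mathbb N,L}=(\mathcal T_{N,L})_{N\ge1}$ and give such sequences the product topology.

**Theorem 2 (Infinite limit).** *As $L\to\infty$, the tree structure $\mathcal T_{\mathbb N,L}$ converges in distribution to $\mathcal T_{\mathbb N}$.*

**Proof.** Restriction to fewer objects is continuous, because the shape determines which nodes are deleted. It is therefore enough to prove that $\mathcal T_{N,L}$ converges in distribution to $\mathcal T_N$ for each $N$.

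**(i) One branch.** Fix a nonempty $A\subseteq[N]$, and let $Q(A)>0$ be the sum of all the rates $q_a(A,S)$. By (4), a step from $A$ involves both actions with probability $O(L^{-2})$. It has *outcome* $(a,S)$, meaning that $S$ performs action $a$ and nothing else happens, with probability $q_a(A,S)/L+o(1/L)$.

Let $W$ be the number of steps up to and including the first that is not idle. For $t\ge0$,
$$
\mathbb P(W/L>t)=\big(1-Q(A)/L+o(1/L)\big)^{\lfloor Lt\rfloor}\longrightarrow e^{-Q(A)t}.
$$
The outcome of that step is independent of $W$, and equals $(a,S)$ with probability tending to $q_a(A,S)/Q(A)$. So the pair (length, outcome) of a branch, before cutting at time 1, converges in distribution to the corresponding pair in the branching process of Section 2.1.

**(ii) The whole tree.** Address the branches by finite words $u$ in $\{1,2\}$, appending 1 for an original branch and 2 for a divergent one. Both trees are built by the same recursion from independent (length, outcome) pairs indexed by $(u,A)$. The branch at address $u$ uses the pair $(u,A)$ if it carries $A$, and becomes a leaf if it would end after time 1.

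By (i), we can couple these countably many pairs so that each converges almost surely: apply inverse distribution functions to uniform variables shared across $L$. Almost surely, $\mathcal T_N$ uses only finitely many pairs, and none of its uncut branches ends exactly at time 1. For all large $L$, these pairs then have their limiting outcomes, and each of these branches ends on the same side of time 1 as in the limit. Hence $\mathcal T_{N,L}$ eventually has the shape of $\mathcal T_N$, and its node times converge. ∎

### 2.3 Further properties

Neither proof required a closed form for the rates, but symmetry makes one easy to find. Let $|A|=m$, and take $S$ to be the $k$ largest elements of $A$. The last product in (2) is then 1. Writing the rate as a function of the two sizes, and $B$ for the beta function, we get
$$
q_a(m,k)=\frac{\lambda_a\theta_a\,(k-1)!}{(\theta_a+m-k)\cdots(\theta_a+m-1)}=\lambda_a\theta_a\,B(\theta_a+m-k,\,k). \tag{5}
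$$
The total rate of action $a$ is the rate at which proposals of that type are accepted:
$$
\sum_{k=1}^m\binom mk q_a(m,k)=\lambda_a\theta_aH_m^{\theta_a},
\qquad H_m^\theta:=\sum_{j=0}^{m-1}\frac1{\theta+j}. \tag{6}
$$

Put $Q_m=\lambda_s\theta_sH^{\theta_s}_m+\lambda_r\theta_rH^{\theta_r}_m$. The density of $\mathcal T_N$ can now be read from the branching process. It has a factor $e^{-Q_mt}$ for each branch of length $t$ carrying $m$ objects, and a factor $q_a(m,k)$ for each node at which $k$ of $m$ objects perform action $a$.

**Theorem 3.** *For every finite $N$, the number of leaves of $\mathcal T_N$ is almost surely finite.*

**Proof.** Each path ends in at most one leaf, so by (1) the expected number of leaves is at most $e^{N\lambda_r}$. ∎

For the exact expectation, let $\mathbf G$ be the lower triangular $N\times N$ matrix with entries
$$
g_{ij}=
\begin{cases}
\dbinom ij\big[\lambda_s\theta_sB(\theta_s+j,\,i-j)+\lambda_r\theta_rB(\theta_r+i-j,\,j)\big], & j<i,\\[2mm]
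\lambda_r\theta_rB(\theta_r,i)-\lambda_s\theta_sH_i^{\theta_s}, & j=i.
\end{cases}
$$

**Theorem 4.** *The expected number of leaves of $\mathcal T_N$ that carry exactly $j$ objects is $(e^{\mathbf G})_{Nj}$. The expected total number of leaves is therefore $\sum_{j=1}^N(e^{\mathbf G})_{Nj}$.*

The proof is in Appendix A.

## 3. Conclusion and future work

When the beta diffusion tree is grown in time, its exchangeability and its infinite limit both follow from identity (4). The proof of Theorem 1 also covers integrable rate functions $\lambda_a(t)$. The rates (2) are proportional to $\lambda_a$, so they remain symmetric at each time, and (1) holds with $\int_0^1\lambda_r(t)\,dt$ in place of $\lambda_r$.

Heaukulani et al. (2014b) ask for a version of the model with arbitrary branching degrees. The argument above suggests looking for one among limits of other exchangeable urn schemes, whose rates would again be symmetric.

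## Appendix A. The expected number of leaves

Start the branching process from one branch carrying $i\le N$ objects. For $1\le j\le N$ and $t\le1$, let $M_{ij}(t)$ be the expected number of branches at time $t$ that carry $j$ objects, and set $M_{0j}=0$. Conditioning on the first node, at time $t-u$, gives
$$
M_{ij}(t)=e^{-Q_it}\delta_{ij}+\int_0^te^{-Q_i(t-u)}\sum_{k=1}^i\binom ik\Big[q_s(i,k)M_{i-k,j}(u)+q_r(i,k)\big(M_{ij}(u)+M_{kj}(u)\big)\Big]\,du .
$$
The functions $M_{ij}$ are bounded by (1). This equation then shows that they are continuous, and in turn that they are continuously differentiable. Differentiating and using (6),
$$
M_{ij}'=-\lambda_s\theta_sH_i^{\theta_s}M_{ij}+\sum_{k=1}^i\binom ik\big[q_s(i,k)M_{i-k,j}+q_r(i,k)M_{kj}\big].
$$
For $1\le h<i$, the coefficient of $M_{hj}$ is $\binom ih[q_s(i,i-h)+q_r(i,h)]$. The coefficient of $M_{ij}$ is $q_r(i,i)-\lambda_s\theta_sH_i^{\theta_s}$. By (5), these are $g_{ih}$ and $g_{ii}$. Thus $\mathbf M'=\mathbf G\mathbf M$ with $\mathbf M(0)=\mathbf I$, so $\mathbf M(1)=e^{\mathbf G}$. This proves Theorem 4. ∎
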